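# Size-Independent Consistency of Adversarial Bipartite Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

The adversarial loss of Fathony et al. (2018) is a tractable, Fisher consistent surrogate for the Hamming loss on matchings of size $n$. For deterministic predictions, the known quantitative form of this guarantee loses a factor of order $n^2$. We remove the dependence on $n$ and determine the price of doing so. Let $L^*$ be the Bayes Hamming risk, let $\Delta$ be the excess adversarial risk, and let $G(t)/t$ be nondecreasing. We prove that some deterministic decoder has excess Hamming risk
$$O\Big(\Delta+\sqrt{L^*\Delta\;G\big(\ln\ln(16+L^*/\Delta)\big)}\Big),$$
uniformly over sizes, distributions and potentials, if and only if $\int_1^\infty dt/G(t)<\infty$. The upper bound rests on a new method for rounding a doubly stochastic matrix to a perfect matching under many budgets. A single run of the Hungarian algorithm comes within a logarithmic factor of this bound.

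## 1 Introduction

If learned potentials nearly minimize the adversarial risk, how many avoidable mistakes does the predicted matching contain? The consistency theorems of Fathony et al. (2018) concern exact minimizers. Finite samples and restricted features leave some excess surrogate risk, and its effect on the Hamming loss may grow with the size of the output (Osokin et al., 2017). A rule for turning potentials into a matching should therefore have two properties:

- **Certainty:** its guarantee holds for the matching actually returned, and not only on average over random predictions; and
- **Size independence:** its guarantee does not deteriorate as the number of matched elements grows.

The existing rules for the adversarial loss do not have both. Maximizing the potentials can fail even at an exact minimizer. Taking the most likely permutation of the predictor's equilibrium strategy loses a factor polynomial in $n$. Sampling from that strategy loses nothing, but only in expectation. The last two guarantees are due to Cao et al. (2025), the work closest to ours. Section 2 reviews all three rules.

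We give decoders with both properties, without changing the training objective. Our main result, Theorem 1, is an integral test that says which size-independent bounds of the form above are attainable. In particular, a factor $(\ln\ln)^{1/2+\epsilon}$ in front of $\sqrt{L^*\Delta}$ is attainable, while $(\ln\ln)^{1/2}$ is not. The same decoder retains the known $O(n^2)\Delta$ bound, so it is Bayes optimal at every minimizer of the adversarial risk, with no assumption on ties. We also obtain learning rates per matched element that do not depend on $n$.

## 2 Previous Inconsistency and Size Dependence

### 2.1 Bipartite Matching Task

Let $n\ge2$. We identify a permutation $\pi$ of $[n]$ with its set of *cells* $(i,\pi_i)$ and write $Y(\pi)$ for its matrix. The set $\mathcal B_n$ of doubly stochastic matrices is the convex hull of these matrices (Birkhoff, 1946).

If the ground truth has marginal matrix $D\in\mathcal B_n$, the expected Hamming loss of $\pi$ is $n-\langle Y(\pi),D\rangle$. The Bayes loss and the regret of $Q\in\mathcal B_n$ are
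$$\ell(D)=n-\max_\sigma\langle Y(\sigma),D\rangle,\qquad r(Q,D)=\max_\sigma\langle Y(\sigma),D\rangle-\langle Q,D\rangle .$$
We abbreviate $r(Y(\pi),D)$ to $r(\pi,D)$. For a cell $e=(a,b)$, the matrix $D^e_{ij}=\frac1n-\frac1n\big(1(i=a)-\frac1n\big)\big(1(j=b)-\frac1n\big)$ is doubly stochastic, has positive entries, and satisfies
$$r(Q,D^e)=Q_e/n\qquad\text{for all }Q\in\mathcal B_n. \tag{1}$$

### 2.2 Performance Evaluation and Comparison Inequalities

For a measurable potential $f$, the adversarial loss is
$$AL_f(x,\pi)=\min_{\hat P}\max_{\check P}\ \mathbb E_{\hat\pi\sim\hat P,\,\check\pi\sim\check P}\big[\mathrm{loss}_{\rm Ham}(\hat\pi,\check\pi)+f(x,\check\pi)-f(x,\pi)\big].$$
Let $P_x$ be the marginal matrix of a measurably chosen optimal $\hat P$. If $f$ is *additive*, meaning $f(x,\pi)=\langle W_x,Y(\pi)\rangle$, dualizing the inner maximization gives a linear program of polynomial size for $P_x$.

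Let $D_x$ be the true conditional marginal matrix. A **decoder** is a deterministic map from $f(x,\cdot)$ to a permutation $\pi_x$. The Bayes risk, the excess adversarial risk and the excess Hamming risk are
$$L^*=\mathbb E\,\ell(D_x),\qquad \Delta=\mathbb E\,AL_f(x,\pi)-L^*,\qquad \mathcal E=\mathbb E\,r(\pi_x,D_x).$$
We assume $\Delta<\infty$. A **comparison inequality** bounds $\mathcal E$ in terms of $\Delta$. The following facts are essentially known (Nowak-Vila et al., 2020; Cao et al., 2025).

**Lemma 1.** *Every $f$ satisfies $\mathbb E\,r(P_x,D_x)\le\Delta$. If $f$ is additive with $W_x\in\mathcal B_n$, then every mixture with marginals $W_x$ is optimal for the predictor, and $\Delta=\mathbb E\,r(W_x,D_x)$. In particular, the minimum adversarial risk is $L^*$.*

*Proof.* The adversary may play $\pi$, so $AL_f(x,\pi)\ge n-\langle P_x,Y(\pi)\rangle$. For additive $f$,
$$AL_f(x,\pi)=n-\langle W_x,Y(\pi)\rangle+\min_{P\in\mathcal B_n}\max_{Q\in\mathcal B_n}\langle W_x-P,Q\rangle.$$
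If $W_x\in\mathcal B_n$, the choices $P=W_x$ and uniform $Q$ show that the last term is zero. Taking $W_x$ to be a Bayes optimal permutation matrix gives $\Delta=0$. □

### 2.3 Maximum Potential Approach

Theorems 1–3 of Fathony et al. (2018) use the decoder $\operatorname{argmax}_\pi f(x,\pi)$. For additive potentials, their proof exhibits one minimizer that is decoded correctly. Other minimizers need not be.

Let $n=5$, let $W$ be the average of the matrices of the four transpositions $(1\,j)$, and let $D=D^{(1,1)}$. Lemma 1 and Eq. (1) give $\Delta=0$. The identity has potential $3$, and every other permutation has potential at most $11/4$. Yet the identity has regret $1/5$. Thus no comparison inequality holds for this decoder over all potentials and distributions. In particular, the inequality with constant $n$ stated by Nowak-Vila et al. (2020, Section 3.2) does not hold in that generality.

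### 2.4 Equilibrium Mixture Approach

Cao et al. (2025) decode from $\hat P$, for a family of losses that includes $AL_f$. Sampling from $\hat P$ gives expected excess risk at most $\Delta$. Taking the most likely permutation of a sparse $\hat P$ is deterministic. By Carathéodory's theorem, it gives $\mathcal E\le((n-1)^2+1)\Delta$.

That rule cannot be size independent. Let $n=2k$, let $c$ be the cyclic shift of $[k]$, and let pairs of permutations act on the two halves of $[n]$. Give probability $2/(k+2)$ to $(c,\mathrm{id})$ and $1/(k+2)$ to each $(\mathrm{id},c^t)$, $0\le t<k$. Use the marginals of this mixture as potentials. If the truth is the identity on the first half and uniform on the second, then $\Delta<2$, while the most likely permutation has regret $n/2$.

Smooth plug-in surrogates for matchings have square-root comparison inequalities of their own (Nowak-Vila et al., 2019; Blondel, 2019). Those results concern different training objectives, whose minimizers encode all of $D_x$.

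## 3 Approach

We round the equilibrium marginals $P=P_x$ to one permutation that has small regret for every $D$ on which $P$ has small regret. We first derive a certificate for this property that depends only on $P$. We then give two ways to optimize it.

### 3.1 Marginal Certificate Formulation

A *line* $v$ is a row or a column. Define
$$m_v(t)=\sum_{e\in v:\,P_e\le t}P_e,\qquad u_v=m_v(1/2),\qquad U(t)=\sum_v\min\{u_v,t\}.$$
The function $U$ is concave and nondecreasing, with $U(0)=0$. For a scale $\tau\in(0,1/2]$ and a cell $e\in v$, let
$$c_\tau(v,e)=1(P_e\le\tau)\,\frac{\tau}{\max\{\tau,m_v(\tau)\}}.$$
Let $c_\tau(e)$ be the sum over the two lines through $e$, and let $c_\tau(\pi)=\sum_{e\in\pi}c_\tau(e)$. Then
$$\sum_{e\in v}P_e\,c_\tau(v,e)=\min\{m_v(\tau),\tau\}\le\min\{u_v,\tau\},\qquad\text{so}\quad \sum_eP_e\,c_\tau(e)\le U(\tau). \tag{2}$$

**Lemma 2.** *For all $P,D\in\mathcal B_n$, all $\pi$ and all $\tau\in(0,1/2]$,*
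$$r(\pi,D)\le\frac2\tau\,r(P,D)+c_\tau(\pi)\qquad\text{and}\qquad r(\pi,D)\min_{e\in\pi}P_e\le r(P,D).$$

*Proof.* By assignment duality (Egerváry, 1931), there are $a_v\ge0$ with $\sum_va_v=\max_\sigma\langle Y(\sigma),D\rangle$ such that $s_e=a_v+a_{v'}-D_e\ge0$ for every cell $e$ with lines $v,v'$. Optimality and $D_e\le1$ imply $a_v\le1$. Every $Q\in\mathcal B_n$ satisfies $r(Q,D)=\sum_eQ_es_e$, which proves the second claim.

Call $e$ *light* if $P_e\le\tau$, and *heavy* otherwise. The heavy cells of $\pi$ contribute at most $\tau^{-1}\sum_{e\text{ heavy}}P_es_e$ to $r(\pi,D)$. A light cell contributes at most $a_v+a_{v'}$. Since $s_e\ge a_v-D_e$ and each line of $D$ sums to one,
$$S_v:=\sum_{e\in v\text{ light}}P_es_e\ \ge\ a_v\,m_v(\tau)-\tau .$$
Hence $a_v\le S_v/\tau+c_\tau(v,e)$ for every light $e\in v$. This follows from the display if $m_v(\tau)\ge\tau$, and from $a_v\le1$ otherwise. Now sum over the light cells of $\pi$. Each line is used at most once, and $\sum_vS_v=2\sum_{e\text{ light}}P_es_e$. □

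**Lemma 3.** *For all $P,D\in\mathcal B_n$ and $t\ge0$, we have $U(t)\le 8t\,\ell(D)+16\,r(P,D)$.*

*Proof.* Call $e$ *sure* if $D_e\ge3/4$. Sure cells lie in distinct lines. Each row without a sure cell contributes at least $1/4$ to $\ell(D)$, so at most $8\ell(D)$ lines lack one. These lines contribute at most $8t\,\ell(D)$ to $U(t)$.

Suppose a permutation $\sigma$ misses a sure cell. The swap that inserts this cell removes two cells of weight at most $1/4$ each. It therefore removes no sure cell, and it gains at least $1/4$ per sure cell inserted. Repeating, we see that $\sigma$ misses at most $4r(\sigma,D)$ sure cells. Averaging over a mixture with marginals $P$ gives $\sum_{e\text{ sure}}(1-P_e)\le4r(P,D)$. Finally, $u_v\le2(1-P_e)$ for every $e\in v$, so the lines with a sure cell contribute at most $16r(P,D)$. □

### 3.2 Decoding by a Single Assignment

The certificate is additive over cells, so the Hungarian algorithm (Kuhn, 1955) can minimize it. The **tuned decoder** fixes $\tau$ and minimizes $c_\tau(\pi)$.

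The **multiscale decoder** has no parameter. If $U\equiv0$, then $P$ is a permutation matrix and the decoder returns it. Otherwise it returns a minimum-cost permutation in the support of $P$ for the cell costs
$$\frac1{n^2P_e}+\sum_{j=1}^{\lceil\log_2(3n^2)\rceil}\frac{c_{2^{-j}}(e)}{j^2\,U(2^{-j})}. \tag{3}$$
Given $P$, both decoders use $O(n^3)$ arithmetic operations.

### 3.3 Decoding by Balanced Rounding

Eq. (3) pays separately for every scale. The optimal bound requires us to control exponentially many scales at a nearly linear price. Known roundings of matchings achieve such concentration by leaving some nodes unmatched (Chekuri et al., 2011; Bansal, 2019). Completing such a matching may use a cell outside the support of $P$, which by Eq. (1) destroys Fisher consistency. The following result keeps the matching perfect. It exploits the fact that nearby scales obey a common bound on each line.

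**Proposition 1.** *Let $P\in\mathcal B_n$, and let $F$ be a set of cells with $\sum_{e\in F}P_e\le1/8$. Consider finitely many groups $g$, each consisting of $J_g\ge1$ cost matrices $z\in[0,1]^{n\times n}$ that vanish on the cells with $P_e>1/2$. Suppose each group has a type (row or column) and weights $\nu_g(v)\ge0$ on the lines of that type, with $\sum_v\nu_g(v)\le1$ and*
$$\sum_{e\in v}P_ez_e\le\nu_g(v)\qquad\text{for all }z\in g\text{ and all such lines }v.$$
*Suppose also that the numbers $A_g>0$ satisfy*
$$\sum_g1/A_g\le2^{-20},\qquad A_g\ge2^{13}\log_2(A_g)\ln(2J_g). \tag{4}$$
*Then some permutation $\pi$ avoids $F$ and satisfies $z(\pi):=\sum_{e\in\pi}z_e\le2A_g$ for all $g$ and all $z\in g$.*

The proof, in Appendix A, is a local search. Its moves come from a random walk along alternating cycles, an idea that Goel et al. (2010) used to find augmenting paths. Its potential is inspired by the barrier method of Batson et al. (2012), in the variational form of Allen-Zhu et al. (2015).

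The search stops after $O(n^3)$ rounds in expectation. Each round solves one monotone scalar equation and simulates $O(n)$ jumps in expectation, using real arithmetic. Every possible output satisfies the conclusion. We have not derandomized this search.

### 3.4 Consistency Analysis

A *gauge* is a function $G:[1,\infty)\to[1,\infty)$ for which $G(t)/t$ is nondecreasing. Put $\Xi_G(L,0)=0$ and, for $\Delta>0$,
$$\Xi_G(L,\Delta)=\Delta+\sqrt{L\,\Delta\;G\big(\ln\ln(16+L/\Delta)\big)}.$$

**Theorem 1.** *For every gauge $G$, the following are equivalent.*

*(a) There are a constant $C$ and a decoder for each size such that $\mathcal E\le C\,\Xi_G(L^*,\Delta)$ for all $n$, all distributions and all measurable potentials.*

*(b) $\int_1^\infty dt/G(t)<\infty$.*

*If (b) holds, the decoder can be chosen to depend only on $P_x$ and to satisfy $\mathcal E\le16n^2\Delta$ as well. If (b) fails, then (a) fails already for additive potentials and a single input $x$.*

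For example, $G(t)=t^{1+\epsilon}$ and $G(t)=t(1+\ln t)^2$ are attainable, whereas $G(t)=t$ and $G(t)=t(1+\ln t)$ are not. In particular, no decoder achieves $O(\Delta+\sqrt{L^*\Delta})$.

**Theorem 2.** *For all $n$, all distributions and all measurable potentials:*

*(a) the tuned decoder satisfies $\mathcal E\le8\tau L^*+10\Delta/\tau$;*

*(b) the multiscale decoder satisfies $\mathcal E\le3n^2\Delta$ and, when $\Delta>0$,*
$$\mathcal E\le112\,\Delta+328\sqrt{L^*\Delta}\,\ln(16+L^*/\Delta).$$

Appendix B proves both theorems. The upper bounds use the surrogate only through the inequality $\mathbb E\,r(P_x,D_x)\le\Delta$. They therefore also apply to the smooth convolutional Fenchel–Young losses, for which Cao et al. (2025) prove that inequality.

**Theorem 3.** *Let $f_\theta(x,\pi)=\theta\cdot\sum_i\phi_i(x,\pi_i)$ with $\|\phi_i\|_2\le\varrho$, and let $\alpha=\min_{\|\theta\|_2\le b}\Delta(f_\theta)/n$. Train by averaged stochastic subgradient descent on $m$ independent examples, and put $\varepsilon=\alpha+2\varrho b/\sqrt m$. For a gauge with $\int_1^\infty dt/G(t)<\infty$, the decoder of Theorem 1 satisfies*
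$$\mathbb E[\mathcal E/n]\le C\,\Xi_G(1,\varepsilon),$$
*where the expectation is over the sample and $C$ depends only on $G$.*

*Proof.* For a convex $M$-Lipschitz loss, this method with step size $b/(M\sqrt m)$ has expected excess risk at most $Mb/\sqrt m$ relative to the ball of radius $b$ (Shalev-Shwartz & Ben-David, 2014, Chapter 14). Here $M=2n\varrho$, so $\mathbb E\Delta\le n\varepsilon$. Take expectations in the linear inequality (11) below, use $L^*\le n$, and choose $\tau$ as done there for the pair $(n,n\varepsilon)$. □

The bound of Section 2.4 gives $O(n^2\varepsilon)$ in this setting. Even for $\alpha=0$ and $\varrho b=1$, it is vacuous until $m$ is of order $n^4$.

## 4 Worst-Case Evaluation

### 4.1 A Single Scale

The trade-off in Theorem 2(a) has the optimal order. Take uniform potentials $W$, let $\pi$ be the output of any decoder, and let $D=(\mathbf 1\mathbf 1^\top-Y(\pi))/(n-1)$. Then $\mathcal E>1$, $\Delta=1/(n-1)$ and $L^*\le n$. Choosing $n=\lfloor1/(2\tau)\rfloor$ shows that a bound $\mathcal E\le\tau L^*+C_\tau\Delta$ for all sizes requires $C_\tau=\Omega(1/\tau)$ as $\tau\to0$.

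### 4.2 Many Scales

The iterated logarithm arises because one permutation must serve all scales. Appendix B.3 constructs potentials that force a consistent decoder to choose one of many branches, whose equilibrium probabilities $p_b$ sum to one. Choosing branch $b$ loses a factor of order $p_b^{-1/2}$ over $\sqrt{L^*\Delta}$, on a distribution with $\ln\ln(L^*/\Delta)=O(b)$. The constraint $\sum_bp_b=1$ then produces the integral test.

This obstruction extends beyond the adversarial loss. Suppose a convex surrogate *embeds* the Hamming loss (Finocchiaro et al., 2019), so that it has the same Bayes risk and reproduces the loss of each permutation at some score vector. By Jensen's inequality, an average of these score vectors with marginals $P$ has excess risk at most $r(P,D)$. For $G(t)=t$, the function $\Xi_G$ is nondecreasing in $\Delta$. The same instances therefore rule out this gauge for every such surrogate.

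## 5 Conclusions and Future Work

Adversarial bipartite matching admits deterministic predictions whose guarantee does not depend on the size of the matching, and an integral test determines the attainable gauges. Two questions remain. Can the bounds of Theorem 1 be reached in deterministic polynomial time, as those of Theorem 2 are? Do they extend to non-bipartite matchings, where the dual in Lemma 2 also involves odd sets?

## Appendix A. Proof of Proposition 1

A random permutation with marginals $P$ uses at most $1/8$ cells of $F$ in expectation. Hence some permutation avoids $F$, and one assignment computation finds it. We may assume that there is at least one group. The subscript $g$ is dropped when the group is fixed.

### A.1 The Potential

Set $\kappa=2^{-9}$ and
$$\lambda_g=2^{11}\log_2A_g,\qquad a_g=A_g/\lambda_g\ge4\ln(2J_g),\qquad \psi_g(\pi)=\ln\sum_{z\in g}\exp\big(z(\pi)/\lambda_g\big).$$
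Let $w(y)=1/y$ for $y\ge1$ and $w(y)=\exp(1-y)$ for $y\le1$. Write $\bar y=\max\{y,1\}$. The function $w$ is continuous and decreasing, and
$$w(y)\ge1/\bar y,\qquad w(y-\bar y/2)\le2w(y),\qquad w(y+1)\ge w(y)/3. \tag{5}$$
With $\beta(y)=\int_y^1w(t)\,dt$, define
$$\Psi(\pi,s)=\kappa s+\sum_g\frac{\beta\big(a_g+s-\psi_g(\pi)\big)}{\lambda_g},\qquad \Psi(\pi)=\min_{s\in\mathbb R}\Psi(\pi,s).$$
The function of $s$ is strictly convex and tends to infinity in both directions. Fix $\pi$ avoiding $F$, let $s$ be the minimizer, and put $y_g=a_g+s-\psi_g(\pi)$ and $q_g=w(y_g)/\lambda_g$. Stationarity in $s$ and Eq. (5) give
$$\sum_gq_g=\kappa,\qquad \frac1{\lambda_g\bar y_g}\le q_g. \tag{6}$$

Suppose $s<0$. Since $w(y_g)\le\lambda_g$, we have $y_g\ge-\ln\lambda_g$. Thus
$$z(\pi)\le\lambda_g\psi_g(\pi)\le A_g+\lambda_g\ln\lambda_g\le2A_g,$$
where the last step uses $A_g\ge2^{20}$. So $\pi$ satisfies the conclusion.

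From now on suppose $s\ge0$. We find a permutation that avoids $F$ and has smaller $\Psi$. This suffices, because there are finitely many permutations.

### A.2 The Random Walk

Relabel the columns so that $\pi$ is the identity, and regard each $\nu_g$ as a vector indexed by $[n]$. Let $K_g=\min\{\lambda_g\bar y_g,A_g\}/128$. By Eqs. (4) and (6), $\sum_g1/K_g<1/2$. There is therefore a probability vector $\rho$ with
$$\rho_i\ge\frac1{2n}+\sum_g\frac{\nu_g(i)}{K_g}.$$

Consider the continuous-time Markov chain that jumps from $i$ to $j\ne i$ at rate $P_{ij}/\rho_i$. Since $P$ is doubly stochastic, $\rho$ is stationary. Run the chain from $\rho$ on $[0,8]$. For an interval $I$, let $H_I$ be the multiset of cells $(i,j)$ given by the jumps during $I$. An off-diagonal cell $e$ occurs $|I|P_e$ times in expectation.

Fix a group and let $p_z=\exp(z(\pi)/\lambda-\psi(\pi))$, a probability vector on the group. For a multiset $H$ of cells, define
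$$\omega(H)=\ln\sum_zp_z\exp\big(z(H)/\lambda\big).$$
This function is nonnegative and monotone, and $\exp(\omega)-1$ is superadditive. We claim that
$$\mathbb E\,\omega(H_I)\le\frac{2|I|}\lambda,\qquad \mathbb E\big[\exp\omega(H_I)-1\big]\le\frac{2|I|}\lambda\exp\Big(\frac{2K|I|}\lambda\Big). \tag{7}$$

First take a row group. Since $\exp(t)-1\le2t$ on $[0,1]$, every $z$ in the group and every state $i$ satisfy
$$\sum_{j\ne i}\frac{P_{ij}}{\rho_i}\big(\exp(z_{ij}/\lambda)-1\big)\le\frac{2\nu(i)}{\lambda\rho_i}. \tag{8}$$
The right side is at most $2K/\lambda$, and its mean under $\rho$ is at most $2/\lambda$.

Add the jumps in time order. A jump $e$ increases $\omega$ by at most $\sum_zp'_z(\exp(z_e/\lambda)-1)$, where the probability vector $p'$ depends only on earlier jumps. Eq. (8) and stationarity give the first bound in Eq. (7).

For the second bound, fix $z$. By Eq. (8) and Gronwall's inequality, the exponential of $z/\lambda$ accumulated over a time $t$ has mean at most $\exp(2Kt/\lambda)$ from every starting state. If the jumps in $I$ are $e_1,e_2,\dots$, then
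$$\exp\big(z(H_I)/\lambda\big)-1=\sum_k\big(\exp(z_{e_k}/\lambda)-1\big)\exp\Big(\sum_{k'>k}z_{e_{k'}}/\lambda\Big).$$
By the strong Markov property, the last factor has conditional mean at most $\exp(2K|I|/\lambda)$. By Eq. (8), the sum of the first factors has mean at most $2|I|/\lambda$. Averaging over $z$ proves the second bound.

For a column group, apply the same argument to the time-reversed chain, which jumps from $j$ to $i$ at rate $P_{ij}/\rho_j$.

### A.3 The Moves

We assign to dyadic subintervals $I$ of $[0,8]$ a simple directed path, made of jumps in $I$, from the state at the start of $I$ to the state at its end. If $I$ has at most one jump, the path is $H_I$. Otherwise, concatenate the paths of the two halves and erase loops. This recursion is almost surely finite.

At each state, the arcs erased at $I$ have equal in-degree and out-degree, both at most two. Add diagonal cells until all degrees equal two. The resulting 2-regular bipartite multigraph splits into two permutations. Those that differ from the identity are the *moves* at $I$.

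For a move $M$, let $M^+$ be its off-diagonal cells, and let $M^-$ be the diagonal cells it omits. Every jump belongs either to the final path for $[0,8]$ or to $M^+$ for exactly one move $M$.

**Added cost.** Fix a group and let $d=\lceil\log_2(16K)\rceil$, so that $d\le\log_2A-2$. A move at $I$ has $\omega(M^+)\le\omega(H_I)$. By Eq. (7), each of the dyadic levels $0,\dots,d-1$ contributes at most $32/\lambda$ to $\mathbb E\sum_M\omega(M^+)$.

Now let $I$ have level $d$, so that $2K|I|\le1$. By $\omega\le\exp(\omega)-1$ and superadditivity, all moves at $I$ and its subintervals together contribute at most $\exp\omega(H_I)-1$. By Eq. (7), these quantities have total mean at most $48/\lambda$. Therefore
$$\mathbb E\sum_M\omega_g(M^+)\le\frac{32d+48}{\lambda_g}\le\frac1{64}. \tag{9}$$

**Discarded moves.** Discard $M$ if $M^+$ meets $F$, or if $\omega_g(M^+)>\bar y_g/4$ for some $g$. The other moves are *kept*, and they avoid $F$.

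The first rule discards at most $8\sum_{e\in F}P_e\le1$ moves in expectation. For the second rule, use superadditivity, Eq. (7) and $16K/\lambda\le\bar y/8$. They show that the expected number of moves discarded for group $g$ is at most
$$\frac{16}\lambda\cdot\frac{\exp(\bar y/8)}{\exp(\bar y/4)-1}=\frac{8}{\lambda\sinh(\bar y/8)}\le\frac{64}{\lambda\bar y}\le64q_g.$$
In total, at most $1+64\kappa<2$ moves are discarded in expectation.

**Removed cost.** If $P_{ii}\le1/2$, the chain leaves $i$ at least four times in expectation. The final path and each move contain at most one of these jumps. So $(i,i)\in M^-$ for at least $4-1-2=1$ kept move in expectation. The costs vanish on all other diagonal cells, and hence $\mathbb E\sum_{M\text{ kept}}z(M^-)\ge z(\pi)$.

Define $\xi_g(M)=\sum_zp_z\big(1-\exp(-z(M^-)/\lambda_g)\big)\in[0,1]$. Since $0\le z(M^-)\le z(\pi)$, concavity of $1-\exp(-t)$ gives
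$$\mathbb E\sum_{M\text{ kept}}\xi_g(M)\ge\sum_zp_z\big(1-\exp(-z(\pi)/\lambda_g)\big)=1-J_g\exp(-\psi_g(\pi)). \tag{10}$$

### A.4 Descent

Fix a kept move and a group, and write $\omega=\omega(M^+)$ and $\xi=\xi(M)$. Since $tt'\le t+t'-1$ for $t\ge1\ge t'$,
$$\psi(M)-\psi(\pi)\le\ln\big(\exp(\omega)-\xi\big)\le\omega-\xi\exp(-\omega)\le2\omega-\xi.$$
As $2\omega\le\bar y/2$ and $\xi\le1$, Eq. (5) gives $\beta(y-2\omega+\xi)-\beta(y)\le w(y)(4\omega-\xi/3)$. Using the same $s$ for $M$ as for $\pi$, we obtain
$$\Psi(\pi)-\Psi(M)\ge\gamma(M):=\sum_gq_g\Big(\frac{\xi_g(M)}3-4\omega_g(M^+)\Big).$$

If $\psi_g(\pi)<\ln(2J_g)$, then $s\ge0$ implies $y_g\ge3a_g/4\ge1$, and so $q_g\le2/A_g$. These groups have total weight at most $\kappa/4$. For every other group, the right side of Eq. (10) is at least $1/2$. Together with Eq. (9), this yields
$$\mathbb E\sum_{M\text{ kept}}\gamma(M)\ge\frac{3\kappa}4\cdot\frac16-\frac\kappa{16}=\frac\kappa{16}>0.$$
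Some kept move therefore decreases $\Psi$, which proves the proposition. □

**Number of rounds.** In each round, apply the kept move with the largest $\gamma$ if that value is positive. Let $\gamma^*\in[0,\kappa]$ be this value, or zero if there is no such move. The number $N$ of moves is at most the number of jumps. All exit rates are at most $2n$, so $\mathbb EN^2=O(n^2)$. By the Cauchy–Schwarz inequality,
$$(\kappa/16)^2\le(\mathbb E[N\gamma^*])^2\le\kappa\,\mathbb EN^2\;\mathbb E\gamma^*.$$
Each round thus lowers $\Psi$ by $\Omega(n^{-2})$ in expectation. Any two permutations satisfy $\Psi(\pi,s+n)\le\Psi(\pi',s)+\kappa n$, so the range of $\Psi$ has length at most $\kappa n$. The expected number of rounds is $O(n^3)$.

## Appendix B. Proofs for the Consistency Analysis

### B.1 Proof of Theorem 2

(a) The minimum of an additive cost is at most its mean under $P$, so Eq. (2) gives $c_\tau(\pi)\le U(\tau)$. By Lemmas 2 and 3,
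$$r(\pi,D)\le8\tau\,\ell(D)+(2/\tau+16)\,r(P,D).$$
Use $16\le8/\tau$, take expectations over $x$, and apply Lemma 1.

(b) If $U\equiv0$, then $r(\pi,D)=r(P,D)$. Otherwise, the cost in Eq. (3) has mean less than $3$ under $P$. The selected permutation thus has $P_e>1/(3n^2)$ on all its cells, and Lemmas 1 and 2 give the first bound.

The same permutation satisfies $c_{2^{-j}}(\pi)\le3j^2U(2^{-j})$ for every $j\ge1$, the left side being zero beyond the range of Eq. (3). Since $48j^2\le54\cdot2^j$, Lemmas 1–3 give
$$\mathcal E\le56\cdot2^j\Delta+24j^22^{-j}L^*.$$
Put $R=L^*/\Delta$, and take the least $j\ge1$ with $2^j\ge\sqrt R\ln(16+R)$. Then $2^j\le2+2\sqrt R\ln(16+R)\le(16+R)^2$, so $j\le3\ln(16+R)$. Substituting proves the second bound. □

### B.2 Proof of Theorem 1: Sufficiency

Assume (b). All constants below depend only on $G$. Since $G(t)/t$ is nondecreasing, $\int_1^tds/G(s)\ge t\ln t/G(t)$. Hence $G(t)\ge c\,t\ln t$ for some $c>0$. For $k\ge1$, define
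$$h_k=\min\big\{G(\max\{1,k/8\}),\,k^2\big\}.$$
Then $\sum_k1/h_k<\infty$, and $c'k\ln(k+1)\le h_k\le k^2$ for some $c'>0$. For a large enough $C_1$, the numbers $A_k=C_1h_k$ therefore satisfy
$$\sum_k2/A_k\le2^{-20},\qquad A_k\ge2^{14}k\log_2A_k .$$

Let *epoch* $k$ consist of the scales $\tau=2^{-j}$ with integer $j$ and $(3/2)^{k-1}\le j<(3/2)^k$. Put $t_k=2^{-(3/2)^k}$. Every scale in epoch $k$ satisfies $\tau^{3/2}\le t_k\le\tau$.

**Claim.** *For every $P\in\mathcal B_n$, some permutation $\pi$ has $P_e>1/(16n^2)$ on all its cells and satisfies*
$$c_\tau(\pi)\le64A_k\,\tau\,U(t_k)/t_k\qquad\text{for all }k\text{ and all }\tau\text{ in epoch }k.$$

If $U(1)<1$, the cells with $P_e\le1/2$ have total mass less than one. Some permutation avoids them, and all its costs are zero.

Otherwise choose $t_*>0$ with $U(t_*)=1/16$. Let $F$ consist of

- the cells with $P_e\le1/(16n^2)$, and
- the cells with $P_e\le1/2$ and $m_v(P_e)\le t_*$ for some line $v\ni e$.

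The first kind has mass at most $1/16$. The cells of the second kind contributed by a line $v$ have mass at most $\min\{u_v,t_*\}$, as one sees by considering the largest of them. So $F$ has mass at most $1/8$.

If $e\in v$, $e\notin F$ and $P_e\le\tau$, then $m_v(\tau)>t_*$. For $\tau$ in epoch $k$, concavity and monotonicity of $U$ give
$$c_\tau(v,e)\le\min\{1,\tau/t_*\}\le16\,U(\tau)\le16\,\tau\,U(t_k)/t_k .$$

For each epoch that contains a scale $\tau\ge1/(16n^2)$, form one row group and one column group. Each has one matrix for every such scale in the epoch:
$$z_e=1(e\notin F)\,\frac{t_k\,c_\tau(v,e)}{16\,\tau\,U(t_k)},$$
where $v$ is the row or the column of $e$, respectively. These entries lie in $[0,1]$ and vanish when $P_e>1/2$. By Eq. (2) and $t_k\le\tau$,
$$\sum_{e\in v}P_ez_e\le\frac{\min\{u_v,t_k\}}{U(t_k)}=:\nu(v),$$
and these weights sum to at most one. A group has $J\le(3/2)^k$ matrices, so $\ln(2J)\le2k$ and Eq. (4) holds. Proposition 1 now proves the claim for $\tau\ge1/(16n^2)$, after adding the row and column costs. At smaller scales, $c_\tau(\pi)=0$.

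The decoder may return any permutation satisfying the claim for $P_x$, for instance the lexicographically first. Lemmas 1 and 2 give $\mathcal E\le16n^2\Delta$, which also settles the case $\Delta=0$. For $\tau$ in epoch $k$, Lemmas 2 and 3 give
$$r(\pi,D)\le\big(2/\tau+1024A_k\tau^{-1/2}\big)\,r(P,D)+512A_k\tau\,\ell(D).$$
Since $A_k\le C_1k^2=O(\tau^{-1/2})$, Lemma 1 yields
$$\mathcal E\le C_2\big(\Delta/\tau+h_k\,\tau L^*\big)\qquad\text{for all }k\text{ and all }\tau\text{ in epoch }k. \tag{11}$$

It remains to choose $\tau$. Put $R=L^*/\Delta$, $\Lambda=\ln\ln(16+R)\ge1$ and $\Gamma=\min\{G(\Lambda),64\Lambda^2\}$. Take the least $j\ge1$ with $2^j\ge\sqrt{R\Gamma}$. Then
$$2^j\le\max\{2,16\Lambda\sqrt R\}\le(16+R)^2,$$
so $j\le3\exp(\Lambda)$. The epoch of $\tau=2^{-j}$ satisfies $k\le1+\log_{3/2}j\le8\Lambda$, and hence $h_k\le\Gamma$. Since $2^j\le2+2\sqrt{R\Gamma}$, Eq. (11) gives
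$$\mathcal E\le C_2\big(2\Delta+3\sqrt{L^*\Delta\,\Gamma}\big)\le3C_2\,\Xi_G(L^*,\Delta).\qquad\square$$

### B.3 Proof of Theorem 1: Necessity

Assume that the integral diverges, and fix $\epsilon\in(0,1)$. We construct additive potentials such that, whichever permutation is returned, some distribution has $\mathcal E>0$ and
$$\Xi_G(L^*,\Delta)\le\big(2\epsilon+\sqrt{8\epsilon}\big)\,\mathcal E. \tag{12}$$
Letting $\epsilon\to0$ then refutes (a).

**Parameters.** For $b\ge1$, let $k_b=2^{9^b}$, so that $k_{b+1}=k_b^9$. Since $G$ is nondecreasing, $\sum_b\epsilon/G(5b)$ diverges. It still diverges after deleting the terms smaller than $2/k_b$. Each term is less than one, so some finite set $S$ of the remaining indices has sum in $[1,2]$. Normalizing gives a probability vector $(p_b)_{b\in S}$ with
$$1/k_b\le p_b\le\epsilon/G(5b).$$
Put $T=k_{1+\max S}$, $N_b=T/k_b$ and $w_b=k_b^2$. Each $N_b$ is an integer and is at least $3$.

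**Potentials.** The ground set $[n]$ consists of a hub and, for each $b\in S$, a branch with $N_b$ ordered layers of $w_b$ nodes each. A *tour* of branch $b$ is a permutation whose only nontrivial cycle starts at the hub, visits one node in each layer in order, and returns. Choose branch $b$ with probability $p_b$, and then a uniform tour of it. Let $P$ be the marginal matrix, and take $f(x,\pi)=\langle P,Y(\pi)\rangle$ at a single input $x$. By Lemma 1, $\Delta=r(P,D)$ for every $D$.

Let $\pi$ be the returned permutation. If it uses a cell $e$ with $P_e=0$, then $D=D^e$ gives $\Delta=0$ and $\mathcal E=1/n$, so Eq. (12) holds. Otherwise $\pi$ moves the hub. Every nontrivial cycle in the support of $P$ passes through the hub, so $\pi$ is a tour of some branch $b$. Let $v_1,\dots,v_{N_b}$ be the nodes it visits in that branch.

**Distribution.** We define a block-diagonal matrix $D$ as follows.

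- On the hub and on each branch $b'>b$, it is the identity.
- On each branch $b'\le b$, put $D_{uv}=1/(2w_{b'})$ if $v$ lies in the layer of $u$ or in the cyclically next layer, and $D_{uv}=0$ otherwise.
- On branch $b$, also move the weight $1/(2w_b)$ from each arc of the cycle $v_1\to\dots\to v_{N_b}\to v_1$ to the reverse arc. The reverse arcs had weight zero, because $N_b\ge3$.

This matrix is doubly stochastic, so it is the marginal matrix of a distribution over permutations. Each diagonal entry is a maximum of its row, so the identity is Bayes optimal. Writing $k=k_b$,
$$L^*\le\sum_{b'\le b}N_{b'}w_{b'}\le2Tk .$$

**Regrets.** A tour of a branch $b'>b$ has regret $1+N_{b'}\le1+T/k^9$. A tour of a branch $b'<b$ has regret at most $2$. A tour of branch $b$ that shares $m$ arcs between layers with $\pi$ has regret $1+(1+m)/(2w_b)$.

For $\pi$ itself, $m=N_b-1$. For a uniform tour of branch $b$, $\mathbb Em=(N_b-1)/w_b^2$. Also, $2+T/k^9\le3T/k^9\le p_bT/(2k^7)$. It follows that
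$$\mathcal E\ge\frac T{2k^3},\qquad \frac{p_bT}{2k^7}\le\Delta\le2+\frac T{k^9}+\frac{p_bT}{2k^7}\le\frac{p_bT}{k^7}.$$
Consequently $\Delta\le2p_b\mathcal E$ and $L^*\Delta\le8p_b\mathcal E^2$. Moreover $L^*/\Delta\le4k^9$, so
$$\ln\ln(16+L^*/\Delta)\le\ln\ln k^{10}\le5b .$$
Since $p_b\le p_bG(5b)\le\epsilon$, Eq. (12) follows. □
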